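# Temporal Feedback Graphs with Many Experts: The Minimax Regret and Its Leading Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In prediction with expert advice over a temporal feedback graph, each decision may use only the losses of its in-neighbors. Gatmiry and Schneider bounded the regret with $K$ experts by $O(\mathsf{UB}\sqrt{\log K})$, where $\mathsf{UB}$ is defined by the ordered cliques of the graph. They proved this optimal up to a constant for transitive graphs and two experts. We give a sharper upper bound and prove that it equals the minimax regret up to a factor $1+o(1)$ on **every** directed graph, once $\ln K\gg\ln(2N)\ln(2\omega)$. Here $N$ is the number of maximal ordered cliques and $\omega$ is their largest size. No condition of the form $K\ge N^{o(1)}$ suffices, even for a constant factor. We also show that on every graph with $T$ rounds, $\mathsf{UB}$ is the best possible coefficient of $\sqrt{\log K}$ up to a factor $O(\log^{3/2}T)$.

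## 1 Introduction

A learner who predicts with expert advice picks a mixture of $K$ experts in each of $T$ rounds and is compared with the best single expert. Gatmiry and Schneider (2024) studied the case where the mixture in round $t$ may depend only on the losses of a prescribed set $S_t$ of other rounds. These sets form a *temporal feedback graph* $\mathcal S$.

Their algorithm runs Hedge on *orders*, which are sequences of rounds in which each round sees all its predecessors. Its regret is $O(\mathsf{UB}(\mathcal S)\sqrt{\log K})$, where $\mathsf{UB}(\mathcal S)$ is the value of a convex program. They asked whether this bound is optimal, and proved that it is when $K=2$ and the graph is transitive. This covers batches and delays, but several natural patterns are not transitive:

- **Local context.** Each round is an axis-parallel box in $\mathbb R^d$, such as a time window or an image patch, and sees the earlier boxes that it meets.
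- **Two-sided context.** Each box sees all the other boxes that it meets, so the graph has cycles.
- **Missing observations.** Each round has access to its own incomplete sample of the past.

Li and Li (2026) showed that, with two experts, orders do not determine the regret on general graphs. Reversing all edges preserves the orders, yet it can turn linear regret into sublinear regret. We show that with enough experts, orders do determine the regret on all graphs, including its leading constant.

### 1.1 Our results

Let $R_K(\mathcal S)$ be the minimax regret, $N$ the number of maximal orders, and $\omega$ the largest size of an order. We introduce an *entropy program* with value $\mathsf{EB}_K(\mathcal S)$. Our main result is that, for every graph and every $K\ge2$,

$$
\left(1-40\left(\frac{\ln(2N)\ln(2\omega)}{\ln K}\right)^{1/4}\right)\mathsf{EB}_K(\mathcal S)\;\le\;R_K(\mathcal S)\;\le\;\mathsf{EB}_K(\mathcal S).
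$$

**Algorithms (Section 3).** The upper bound comes from retuning the algorithm of Gatmiry and Schneider (Theorem 1). The value $\mathsf{EB}_K$ is at most $\mathsf{UB}\sqrt{(\ln K)/2}$, and it can be smaller by a factor of order $\sqrt{\ln K}$.

**Lower bounds (Section 4).** The lower bound (Theorem 3) is the main contribution. It assumes neither transitivity nor acyclicity. The adversary hides a good expert among decoys arranged in a tree, and a potential argument keeps the depth of the tree logarithmic in $N$.

When $N$ is polynomial in $T$, the regret is thus determined asymptotically as soon as $\ln K\gg\ln^2T$. This includes both box examples for fixed $d$. Indeed, pairwise intersecting boxes share a point whose coordinates are lower endpoints of boxes, so $N\le T^d$.

With no assumption on $N$, we show that any regret bound $f(\mathcal S)\sqrt{\ln K}$ valid for all $K$ has $f(\mathcal S)\ge\mathsf{UB}(\mathcal S)/(6\ln^{3/2}(8T))$ (Theorem 2).

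**Fewer experts (Section 5 and Appendix A).** On transitive graphs, $\mathsf{EB}_K$ is within a constant factor of $R_K$ for all $K\ge2$ (Theorem 4). On general graphs, the requirement on $\ln K$ in our main result is necessary up to the factor $\ln(2\omega)$ (Theorem 5). We do not know whether that factor can be removed, and we do not determine $R_K$ on general graphs for small $K$.

### 1.2 Related work

The model, the program $\mathsf{UB}$, and the idea of dividing losses among orders are due to Gatmiry and Schneider (2024). Their lower bounds are for two experts. Besides transitive graphs, these bounds are tight up to constants when each $S_t$ is covered by boundedly many orders.

Li and Li (2026) show that $\mathsf{UB}/R_2$ is unbounded on acyclic graphs. They also give a variational formula for $R_K$ over joint laws of all outcomes, and they determine the two-expert rate of random acyclic graphs. Appendix A shares with their work the use of an operator norm to compare visible and ideal averages.

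For a single order, the asymptotic value $\sqrt{(T\ln K)/2}$ and the use of independent random experts go back to Cesa-Bianchi et al. (1997). Upper and lower bounds for multiplicative weights in terms of binary relative entropy appear in Freund and Schapire (1999).

Our distinction between heavy and light rounds is in the spirit of the halving algorithm (Littlestone, 1988), the container method of Kleitman and Winston (1982), and the clique versus independent set protocol of Yannakakis (1991). Chains of locally indistinguishable states with geometric weights are familiar from Rubinstein (1989).

## 2 Model and Preliminaries

### 2.1 Online learning preliminaries

We work with gains $g_t\in[0,1]^K$, related to losses by $g_{t,i}=1-\ell_{t,i}$. The adversary fixes them in advance. A learner who plays $x_1,\dots,x_T\in\Delta_K$ has regret

$$
\max_{i\in[K]}\sum_{t}g_{t,i}-\sum_t\langle x_t,g_t\rangle .
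$$

Throughout, $K\ge2$ and $L=\ln K$. For $p,q\in(0,1)$, write

$$
\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.
$$

This function is jointly convex, and Pinsker's inequality gives $\mathrm{kl}(q\|p)\ge2(q-p)^2$.

### 2.2 Temporal feedback graphs

A temporal feedback graph $\mathcal S$ specifies a set $S_t\subseteq[T]\setminus\{t\}$ for each round $t$. The action $x_t$ must be a function of $(g_s)_{s\in S_t}$. We let $R_K(\mathcal S)$ be the infimum of the worst-case regret over such learners. Regret is affine in the actions, so additional randomization does not help.

A set of rounds is an *order* if it can be listed so that every round sees all those before it. We fix one such listing for each order. Let $C_1,\dots,C_N$ be the inclusion-maximal orders and let $\omega=\max_c|C_c|$. Every round lies in some $C_c$, so $T\le N\omega$. By Theorem 2 in the arXiv version of Gatmiry and Schneider (2024),

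$$
\mathsf{UB}(\mathcal S)=\max\Big\{\sum_t\mu_t:\ \mu\ge0,\ \ \sum_{t\in C_c}\mu_t^2\le1\ \text{ for all }c\Big\}. \tag{1}
$$

We omit the argument $\mathcal S$ when it is clear.

## 3 Algorithms

### 3.1 The entropy program

Let $\mathsf{EB}_K(\mathcal S)$ be the supremum in the following convex program:

$$
\begin{aligned}
\text{Maximize}\quad&\sum_{t=1}^T(q_t-p_t)\\
\text{Subject to}\quad&\sum_{t\in C_c}\mathrm{kl}(q_t\|p_t)\le L&&\text{for all }c\in[N],\\
&p_t,q_t\in(0,1)&&\text{for all }t\in[T].
\end{aligned}\tag{2}
$$

In the lower bound, $p_t$ will limit the learner's expected gain and $q_t$ will be that of a hidden good expert. For comparison, we also define a capped version of (1):

$$
\mathsf{UB}_K(\mathcal S)=\max\Big\{\sum_tr_t:\ r\in[0,1]^T,\ \ \sum_{t\in C_c}r_t^2\le L\ \text{ for all }c\Big\}.
$$

**Lemma 1.** *For every graph and every $K\ge2$:*

*(a) $\mathsf{EB}_K\le\mathsf{UB}\sqrt{L/2}$.*

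*(b) $\frac12\mathsf{UB}_K\le\mathsf{EB}_K\le\mathsf{UB}_K$.*

*(c) If an optimal solution of (1) has $L\max_t\mu_t^2\le\delta<1$, then $\mathsf{EB}_K\ge(1-\delta)\mathsf{UB}\sqrt{L/2}$.*

*Proof.* If $(p,q)$ is feasible for (2), then $r_t=\max\{q_t-p_t,0\}$ lies in $[0,1]$ and satisfies $\sum_{t\in C_c}r_t^2\le L/2$ by Pinsker's inequality. This proves both upper bounds.

For the lower bounds take $p_t=1/2$. For $0\le r<1/2$,

$$
\mathrm{kl}(\tfrac12+r\,\|\,\tfrac12)=\sum_{j\ge1}\frac{(2r)^{2j}}{2j(2j-1)}\le2r^2+16(\ln2-\tfrac12)r^4\le2r^2(1+2r^2).
$$

For (b), let $r$ attain $\mathsf{UB}_K$. Then $q_t=(1+ar_t)/2$ is feasible for every $a\in(0,1)$, and we let $a\to1$. For (c), take $q_t=\frac12+(1-\delta)\mu_t\sqrt{L/2}$. Then $q_t<1$ and $\mathrm{kl}(q_t\|p_t)\le(1-\delta)^2(1+\delta)L\mu_t^2\le L\mu_t^2$. ∎

The gap in (a) can be large. For one order of size $n\ge L^2$ together with $\lceil\sqrt{nL}\rceil$ isolated rounds, $\mathsf{EB}_K=O(\sqrt{nL})$. Both $T$ and $\mathsf{UB}\sqrt L$ are at least $L\sqrt n$ on this graph.

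### 3.2 An algorithm from the dual program

Program (2) has finite value and is strictly feasible at $p=q$. Lagrange multipliers therefore exist (Rockafellar, 1970, Theorem 28.2). That is, there are $\rho_1,\dots,\rho_N\ge0$ with

$$
\mathsf{EB}_K=L\sum_c\rho_c+\sum_t\psi(a_t), \tag{3}
$$

where

$$
a_t=\sum_{c:\,t\in C_c}\rho_c,\qquad \psi(a)=\sup_{p,q\in(0,1)}\big(q-p-a\,\mathrm{kl}(q\|p)\big).
$$

Note that $\psi\ge0$ and $\psi(0)=1$.

> **Algorithm 1.** Discard the orders with $\rho_c=0$. In round $t$, play uniformly if $a_t=0$. Otherwise:
>
> 1. For each remaining order $C_c\ni t$, define $x^{(c)}_t\in\Delta_K$ by
> $$x^{(c)}_{t,i}\propto\exp\Big(\sum_{s\text{ before }t\text{ in }C_c}g_{s,i}/a_s\Big).$$
> 2. Play $x_t=\sum_{c:\,t\in C_c}(\rho_c/a_t)\,x_t^{(c)}$.

Only gains from $S_t$ are used. This is the algorithm of Gatmiry and Schneider with weights $\lambda_{c,t}=\rho_c/a_t$ and learning rates $\eta_c=1/\rho_c$.

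**Theorem 1.** *For every graph and every $K\ge2$, Algorithm 1 has regret at most $\mathsf{EB}_K(\mathcal S)$.*

*Proof.* Fix $c$ with $\rho_c>0$ and a round $t\in C_c$. Put $p=\langle x_t^{(c)},g_t\rangle$. By convexity of the exponential,

$$
\ln\sum_jx^{(c)}_{t,j}e^{g_{t,j}/a_t}\le\ln(1-p+pe^{1/a_t})\le\frac{p+\psi(a_t)}{a_t}.
$$

For $p\in(0,1)$, the last step holds because the middle expression equals $\sup_q(q/a_t-\mathrm{kl}(q\|p))$. For $p\in\{0,1\}$, that expression equals $p/a_t$.

Summed along $C_c$, the left side telescopes to $\ln\big(\frac1K\sum_j\exp(\sum_{t\in C_c}g_{t,j}/a_t)\big)$. Hence, for every expert $i$,

$$
\sum_{t\in C_c}\frac{g_{t,i}-\langle x^{(c)}_t,g_t\rangle}{a_t}\le L+\sum_{t\in C_c}\frac{\psi(a_t)}{a_t}.
$$

Multiply by $\rho_c$ and sum over $c$. The regret to $i$ on the rounds with $a_t>0$ is at most $L\sum_c\rho_c+\sum_{t:a_t>0}\psi(a_t)$. Every other round contributes at most $1=\psi(0)$. Now apply (3). ∎

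## 4 Lower bounds for arbitrary feedback graphs

### 4.1 Independent experts

Our adversary draws the $K$ gain sequences independently from one law $\nu$ on $\{0,1\}^T$. Call $\nu$ *$p$-fair* if $X\sim\nu$ satisfies

$$
\Pr[X_t=1\mid X_{S_t}]\le p_t\qquad\text{for all }t.
$$

We want a $p$-fair law that produces a good expert with probability well above $1/K$.

**Lemma 2.** *Let $\nu$ be $p$-fair and let $Q=\bigotimes_t\mathrm{Bern}(q_t)$. Suppose that $\nu(x)\ge\kappa Q(x)$ for all $x$ in a set $G$ with $Q(G)\ge1-\delta>0$, where $\kappa>0$. Then*

$$
R_K\ge\sum_t(q_t-p_t)-T\big(\delta+e^{-\kappa(1-\delta)K}\big).
$$

*Proof.* The experts are independent, so given all gains visible in round $t$, each expert has expected gain at most $p_t$. Every learner therefore earns at most $\sum_tp_t$ in expectation.

Write $\nu$ as a mixture in which $Q(\cdot\mid G)$ has weight $\kappa Q(G)$. With probability at least $1-e^{-\kappa(1-\delta)K}$, some expert is drawn from this component. The first such expert has expected total gain $\mathbb E_Q[\sum_tX_t\mid G]$, which lies between $\sum_tq_t-\delta T$ and $T$. Since gains are nonnegative, the claim follows. ∎

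### 4.2 A tree of decoys

There are two ways to conceal an expert drawn from $Q$.

The first is a *decoy* for round $t$: a more frequent type of expert that looks the same on $S_t$ but earns zero at $t$. This decoy is still good on $S_t$, so the rounds of $S_t$ need decoys for it in turn.

The second is to *mask* a set of rounds, which means drawing its gains with means $p_t$ and waiting for them to resemble $Q$ by chance. The price is a likelihood ratio. The following structure combines the two.

**Definition.** A *masking tree* is a rooted tree $\mathcal D$ whose nodes are sequences of rounds, with the empty sequence as root. Each node $D$ has a set $V_D$ of active rounds and a set $H_D$ of newly masked rounds, such that:

1. $V_\emptyset$ and $H_\emptyset$ partition $[T]$.
2. The children of $D$ are the sequences $Dt$ for $t\in V_D$.
3. $V_{Dt}$ and $H_{Dt}$ partition $V_D\cap S_t$.

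Parts may be empty. Let $M_D$ be the union of $H_{D'}$ over all prefixes $D'$ of $D$, including $D$. This union is disjoint, and $M_D\cap V_D=\emptyset$.

By induction, $V_D\subseteq S_t$ for every $t\in D$. Consequently $V_D\cap D=\emptyset$, and **every node, read backwards, is an order**.

For $p,q\in(0,1)^T$ and $A\subseteq[T]$, define the likelihood ratio

$$
\Lambda_A(x)=\prod_{t\in A}\Big(\frac{q_t}{p_t}\Big)^{x_t}\Big(\frac{1-q_t}{1-p_t}\Big)^{1-x_t}.
$$

**Lemma 3.** *Let $\mathcal D$ be a masking tree of depth at most $h$, and suppose that $p_t\ge\gamma>0$ for all $t$. There is a $p$-fair law $\nu$ such that, for all $x\in\{0,1\}^T$,*

$$
\nu(x)\ge\frac{\gamma^h}{|\mathcal D|}\cdot\frac{Q(x)}{\max_{D\in\mathcal D}\Lambda_{M_D}(x)}.
$$

*Proof.* For a node $D$, let $P_D$ be the product law whose coordinate $s$ is

- $\mathrm{Bern}(q_s)$ if $s\in V_D$,
- identically zero if $s\in D$,
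- $\mathrm{Bern}(p_s)$ otherwise.

Write $D'\succeq D$ if $D'$ is $D$ or a descendant of $D$. Define

$$
\phi_D(x)=\min_{D'\succeq D}\frac1{\Lambda_{M_{D'}\setminus M_D}(x)},\qquad
\sigma_D(x)=\phi_D(x)P_D(x),\qquad
\sigma=\sum_{D\in\mathcal D}\gamma^{-|D|}\sigma_D .
$$

Taking $D'=D$ shows that $\phi_D\le1$. Since $M_{D'}\setminus M_D\subseteq V_D$, the function $\phi_D$ depends only on the coordinates in $V_D$.

Let $\nu$ be $\sigma$ normalized to have mass one. The mass of $\sigma$ is at most $|\mathcal D|\gamma^{-h}$. Also $P_\emptyset=Q/\Lambda_{M_\emptyset}$, so $\sigma_\emptyset=Q/\max_D\Lambda_{M_D}$. This gives the stated inequality. It remains to prove fairness.

We first show that, for $t\in V_D$ and $y\in\{0,1\}^{S_t}$,

$$
\sigma_D(X_{S_t}=y)\le\sigma_{Dt}(X_{S_t}=y). \tag{4}
$$

For $D'\succeq Dt$, the set $M_{D'}\setminus M_D$ is the disjoint union of $H_{Dt}$ and $M_{D'}\setminus M_{Dt}$. Thus $\phi_D\le\phi_{Dt}/\Lambda_{H_{Dt}}$, and so

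$$
\sigma_D\le\phi_{Dt}P',\qquad\text{where }P'=P_D/\Lambda_{H_{Dt}}.
$$

The measure $P'$ is the product law obtained from $P_D$ by changing the means on $H_{Dt}$ from $q$ to $p$. Within $S_t$, it has means $q$ on $V_{Dt}$, zero on $D\cap S_t$, and $p$ elsewhere. Since $t\notin S_t$, the same is true of $P_{Dt}$. Finally, $\phi_{Dt}$ depends only on coordinates in $V_{Dt}\subseteq S_t$. Hence $\phi_{Dt}P'$ and $\sigma_{Dt}$ have the same marginal on $S_t$, which proves (4).

Now fix $t$ and $y$. Fairness requires

$$
\sum_{x:\,x_{S_t}=y}(x_t-p_t)\,\sigma(x)\le0.
$$

We consider the contribution of each node $D$ to this sum.

- If $t\notin V_D\cup D$, coordinate $t$ is an independent $\mathrm{Bern}(p_t)$ under $P_D$, and $\phi_D$ does not depend on it. The contribution is zero.
- If $t\in D$, the contribution is $-p_t\gamma^{-|D|}\sigma_D(X_{S_t}=y)\le0$.
- If $t\in V_D$, the contribution is at most $\gamma^{-|D|}\sigma_D(X_{S_t}=y)$. By (4) and $p_t\ge\gamma$, this is at most $p_t\gamma^{-|D|-1}\sigma_{Dt}(X_{S_t}=y)$, which the contribution of the child $Dt$ cancels.

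Different nodes have different children, so the total is nonpositive. ∎

### 4.3 The best coefficient of $\sqrt{\ln K}$

Decoys alone already give a converse to the bound of Gatmiry and Schneider on every graph.

**Theorem 2.** *For every temporal feedback graph on $T$ rounds,*

$$
\frac{\mathsf{UB}(\mathcal S)}{6\ln^{3/2}(8T)}\le\sup_{K\ge2}\frac{R_K(\mathcal S)}{\sqrt{\ln K}}\le\frac{\mathsf{UB}(\mathcal S)}{\sqrt2}.
$$

*Proof.* The upper bound follows from Theorem 1 and Lemma 1(a).

For the lower bound, sort an optimal solution of (1) as $\mu_{(1)}\ge\dots\ge\mu_{(T)}$. Since $\sum_{j\le T}1/j\le\ln(8T)$, some $j$ satisfies $j\mu_{(j)}\ge\mathsf{UB}/\ln(8T)$. Let $A$ consist of the corresponding top $j$ rounds. Every order inside $A$ has size at most $k=\lfloor\mu_{(j)}^{-2}\rfloor$, and $k\ge1$.

Take the masking tree with $V_\emptyset=A$ and with $H_D=\emptyset$ below the root. It has depth at most $k$ and at most $(2T)^k$ nodes. Set $(p_t,q_t)=(\frac14,\frac34)$ on $A$ and $p_t=q_t=\frac12$ elsewhere. Then $\Lambda_{M_D}\equiv1$ for all $D$, so Lemma 3 gives a $p$-fair law $\nu\ge(8T)^{-k}Q$.

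For $K=(8T)^{2k}$, Lemma 2 with $\delta=0$ yields $R_K\ge j/2-Te^{-8T}\ge j/4$. Therefore

$$
\frac{R_K}{\sqrt{\ln K}}\ge\frac{j}{4\sqrt{2k\ln(8T)}}\ge\frac{j\mu_{(j)}}{6\sqrt{\ln(8T)}}\ge\frac{\mathsf{UB}}{6\ln^{3/2}(8T)}.\qquad∎
$$

### 4.4 A shallow masking tree

Without masking, the tree can have depth $\omega$, and the resulting number of experts is exponential in $\omega$. We now reduce the depth to $O(\varepsilon^{-1}\ln(2N))$. The total weight masked along a branch will barely exceed the weight allowed on a single order. Write $w(A)=\sum_{t\in A}w_t$.

**Lemma 4.** *Let $0<\varepsilon\le1/8$, $W>0$ and $\alpha=\ln(2N)$. Suppose that $0\le w_t\le\varepsilon W/\alpha$ for all $t$, and that $w(C_c)\le W$ for all $c$. Then there is a masking tree in which every node $D$ satisfies*

$$
|D|\le4\alpha/\varepsilon\qquad\text{and}\qquad w(M_D)\le(1+4\varepsilon)W.
$$

*Proof.* Put $\lambda=\alpha/(\varepsilon W)$, so that $\lambda w_t\le1$. For sets of rounds $D$ and $M$, define

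$$
Z(D,M)=\sum_{c:\,D\subseteq C_c}e^{\lambda w(M\setminus C_c)}.
$$

Call a round $s$ *heavy* for $(D,M)$ if $Z(D\cup\{s\},M)\ge(1-\varepsilon)Z(D,M)$, and *light* otherwise.

We build the tree from the root. At the root, start with $V=[T]$ and $M=\emptyset$. At a child $D=D^-t$, start with $V=V_{D^-}\cap S_t$ and $M=M_{D^-}$. While $V$ contains a round that is heavy for the current pair $(D,M)$, move one such round from $V$ to $M$. When this stops, set $V_D=V$ and let $H_D$ be the set of rounds moved.

We follow $Z$ along a branch, starting from $Z(\emptyset,\emptyset)=N$.

- Masking a heavy round $s$ changes only the terms with $s\notin C_c$. These carry at most an $\varepsilon$ fraction of $Z$. So $Z$ grows by a factor of at most $1+\varepsilon(e^{\lambda w_s}-1)\le e^{2\varepsilon\lambda w_s}$.
- Every round of $V_D$ is light for $(D,M_D)$. So passing to a child multiplies $Z$ by less than $1-\varepsilon\le e^{-\varepsilon}$.

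A node $D$ is an order, so it lies in some $C_c$. Keeping only that term of $Z(D,M_D)$ gives

$$
\lambda\,w(M_D\setminus C_c)+\varepsilon|D|\le\alpha+2\varepsilon\lambda\,w(M_D). \tag{5}
$$

Since $w(M_D\setminus C_c)\ge w(M_D)-W$ and $\alpha/\lambda=\varepsilon W$, this implies

$$
w(M_D)\le\frac{1+\varepsilon}{1-2\varepsilon}W\le(1+4\varepsilon)W.
$$

Substituting back into (5) gives $\varepsilon|D|\le\alpha+2(1+4\varepsilon)\alpha\le4\alpha$. ∎

### 4.5 An asymptotically exact lower bound

**Theorem 3.** *Let $\mathcal S$ be any temporal feedback graph, let $K\ge2$, and put $\theta=\ln(2N)\ln(2\omega)/\ln K$. Then*

$$
(1-40\,\theta^{1/4})\,\mathsf{EB}_K(\mathcal S)\le R_K(\mathcal S)\le\mathsf{EB}_K(\mathcal S).
$$

*Proof.* The upper bound is Theorem 1. For the lower bound, let $\varepsilon=(3\theta)^{1/4}$. If $\varepsilon>1/30$, then $40\theta^{1/4}>1$ and there is nothing to prove. So assume $\varepsilon\le1/30$.

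Write $\alpha=\ln(2N)$, $\beta=\ln(2\omega)$ and $u=\alpha\beta/\varepsilon$. Because $\alpha,\beta\ge\ln2$, we have

$$
\ln T\le\alpha+\beta\le3\alpha\beta\le u/10,\qquad \ln(1/\varepsilon)\le1/(e\varepsilon)\le0.8u.
$$

Together with the definition of $\varepsilon$, this gives

$$
L=3u/\varepsilon^3\qquad\text{and}\qquad e^{-u}\le\varepsilon/T. \tag{6}
$$

*Step 1: choosing the means.* Let $(p^0,q^0)$ be feasible for (2). Set

$$
p_t=(1-10\varepsilon)p^0_t+5\varepsilon,\qquad q_t=(1-10\varepsilon)q^0_t+5\varepsilon,\qquad w_t=\mathrm{kl}(q_t\|p_t).
$$

This is a convex combination with the point $(\frac12,\frac12)$. By joint convexity, $w(C_c)\le W:=(1-10\varepsilon)L$ for all $c$. Since $p_t\in[\varepsilon,1-\varepsilon]$ and $W\ge2L/3$,

$$
w_t\le\ln(1/\varepsilon)\le2\beta/\varepsilon^3\le\varepsilon W/\alpha.
$$

*Step 2: building the tree.* Lemma 4 gives a masking tree $\mathcal D$ of depth at most $h=4\alpha/\varepsilon$. Each node is a sequence of at most $h$ elements of some $C_c$. Hence

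$$
|\mathcal D|\le N(2\omega)^h\le e^{\alpha+4u}\le e^{5u}.
$$

Moreover, every node satisfies

$$
e^{\varepsilon}w(M_D)\le e^\varepsilon(1+4\varepsilon)(1-10\varepsilon)L\le e^{-5\varepsilon}L\le(1-4\varepsilon)L.
$$

*Step 3: bounding the likelihood ratios.* Let

$$
G=\{x:\ \ln\Lambda_{M_D}(x)\le(1-2\varepsilon)L\ \text{ for all }D\in\mathcal D\}.
$$

By Lemma 5 in Appendix B and Markov's inequality, each node satisfies

$$
Q\big(\ln\Lambda_{M_D}>(1-2\varepsilon)L\big)\le\exp\Big(\varepsilon^2\big(e^\varepsilon w(M_D)-(1-2\varepsilon)L\big)\Big)\le e^{-2\varepsilon^3L}=e^{-6u}.
$$

A union bound gives $Q(G)\ge1-\delta$ with $\delta=e^{-u}\le1/2$.

*Step 4: counting experts.* Lemma 3 with $\gamma=\varepsilon$ gives a $p$-fair law $\nu$ with $\nu\ge\kappa Q$ on $G$, where $\kappa=\varepsilon^he^{-5u-(1-2\varepsilon)L}$. Since $h\ln(1/\varepsilon)\le4\alpha/\varepsilon^2\le6u/\varepsilon$,

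$$
\ln(\kappa K)\ge2\varepsilon L-5u-\frac{6u}\varepsilon=\Big(\frac6{\varepsilon^2}-\frac6\varepsilon-5\Big)u\ge u.
$$

Thus $\kappa(1-\delta)K\ge e^u/2\ge u$. Lemma 2 and (6) now give

$$
R_K\ge(1-10\varepsilon)\sum_t(q^0_t-p^0_t)-2\varepsilon.
$$

Take the supremum over $(p^0,q^0)$. We have $\mathsf{EB}_K\ge1/2$, by taking $p_1=1/2$, letting $q_1\to1$, and setting $p_t=q_t$ for $t>1$. Therefore

$$
R_K\ge(1-14\varepsilon)\mathsf{EB}_K\ge(1-40\theta^{1/4})\mathsf{EB}_K.\qquad∎
$$

**Corollary 1.** *Along any sequence of pairs $(\mathcal S,K)$ with $\theta\to0$:*

*(a) Reversing all edges changes $R_K$ by a factor $1+o(1)$.*

*(b) If, in addition, (1) has optimal solutions with $\max_t\mu_t^2\ln K\to0$, then*

$$
R_K(\mathcal S)=(1-o(1))\,\mathsf{UB}(\mathcal S)\sqrt{\frac{\ln K}{2}}.
$$

*Proof.* Reversal preserves the family of orders, and hence preserves $N$, $\omega$ and $\mathsf{EB}_K$. So (a) follows from Theorem 3. Part (b) follows from Theorem 3 and Lemma 1(a,c). ∎

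In particular, the dependence on direction found by Li and Li disappears in this regime.

## 5 Transitive feedback graphs

A graph is *transitive* if it is acyclic and $S_s\subseteq S_t$ whenever $s\in S_t$. Such a graph can have exponentially many maximal orders. For completeness, we check that no condition on $K$ is needed here if a constant factor is allowed. The proof uses independent copies of the Brownian construction of Gatmiry and Schneider.

**Theorem 4.** *If $\mathcal S$ is transitive and $K\ge2$, then $R_K(\mathcal S)\ge\mathsf{EB}_K(\mathcal S)/45$.*

*Proof.* Let $r$ attain $\mathsf{UB}_K$ and put $v_t=r_t^2/L$. Define $\tau_t=v_t+\max_{s\in S_t}\tau_s$, where an empty maximum is zero. Every directed path is an order, so $\tau_t\le1$. The intervals $I_t=[\tau_t-v_t,\tau_t]$ lie in $[0,1]$, and $I_s$ ends no later than $I_t$ starts whenever $s\in S_t$.

Take independent standard Brownian motions $B_1,\dots,B_{K-1}$. In round $t$, expert $i<K$ gains $1$ if the increment of $B_i$ over $I_t$ is positive, and $0$ otherwise. Expert $K$ gains $1/2$. In rounds with $v_t=0$, all experts gain $1/2$ instead. By independence of increments, every learner earns $T/2$ in expectation.

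A standard Gaussian exceeds $\sqrt L$ with probability at least $(2\pi)^{-1/2}e^{-(\sqrt L+1)^2/2}\ge1/(7K)$. So with probability at least $1-e^{-1/14}\ge1/15$, some $i$ has $z=B_i(1)\ge\sqrt L$. Use the first such $i$ as comparator, and use expert $K$ if there is none.

Given all the endpoints, the increment of $B_i$ over $I_t$ is Gaussian with mean $v_tz$ and variance at most $v_t$. Expert $i$ therefore has expected gain at least $\Phi(z\sqrt{v_t})\ge\Phi(r_t)\ge\frac12+r_t/3$, where $\Phi$ is the standard normal distribution function. Hence $R_K\ge\mathsf{UB}_K/45$, and Lemma 1(b) completes the proof. ∎

## References

- N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire and M. Warmuth. How to use expert advice. *Journal of the ACM*, 1997.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.
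- K. Gatmiry and J. Schneider. Adversarial online learning with temporal feedback graphs. *COLT*, 2024. arXiv:2407.00571.
- D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.
- S. Li and J. Li. The direction of feedback can determine online learnability. arXiv:2612.33697, 2026.
- N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- A. Rubinstein. The electronic mail game: strategic behavior under "almost common knowledge". *American Economic Review*, 1989.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 1991.

## Appendix A. The bound $\mathsf{EB}_K$ is not tight with too few experts

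**Theorem 5.** *There is an absolute constant $C$ such that, for every sufficiently large integer $b$ and every $K\ge2$, some acyclic graph with $T=b\lceil\sqrt b\ln K\rceil$ rounds satisfies*

$$
\sqrt b\,\ln K\le\log_2N\le C\sqrt b\,(\ln b)^2\ln K
\qquad\text{and}\qquad
R_K\le\frac{C\sqrt{\ln b}}{b^{1/4}}\,\mathsf{EB}_K.
$$

For fixed $b$ and $K\to\infty$, these graphs have $N\to\infty$ and $K\ge N^{a}$ for a constant $a=a(b)>0$. Since $b$ can be arbitrarily large, no condition $K\ge N^{o(1)}$ implies $R_K=\Omega(\mathsf{EB}_K)$. Taking $K=2^b$ instead gives a gap of at least $T^{1/10-o(1)}$ with $\ln K=\Theta(T^{2/5})$.

*Proof.* We first construct a block of $b$ rounds. For each $s<t$, let $t$ see $s$ independently with probability $1/2$. For $s<t$, set $E_{ts}=1$ if $t$ sees $s$ and $E_{ts}=-1$ otherwise. All other entries of $E$ are zero.

A $b\times b$ matrix with independent, centered entries bounded by one has operator norm $O(\sqrt b)$ with probability at least $1-2e^{-b}$ (Vershynin, 2018, Theorem 4.4.5). For $k=\lceil3\log_2b\rceil$, the expected number of orders of size $k$ is at most $b^k2^{-k(k-1)/2}=o(1)$. We can therefore fix a block with $\|E\|=O(\sqrt b)$ and no order of size $k$.

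Place $m=\lceil\sqrt b\,L\rceil$ copies of this block in sequence, and let each round also see all earlier blocks. A maximal order consists of one maximal order from each block. Thus $2^m\le N\le b^{km}$ and $\omega\le km$. Lemma 1(b) with $r_t=\sqrt{L/(km)}$ gives

$$
\mathsf{EB}_K\ge\frac b2\sqrt{\frac{mL}k}\ge\frac{b^{5/4}L}{2\sqrt k}.
$$

It remains to find a learner with regret $O(bL)$. Let $G_t=\sum_{s<t}g_s$. Let $\widehat G_t$ be the sum of the gains in earlier blocks plus twice the sum of the visible gains in the current block. For $v\in\mathbb R^K$, define $\pi(v)\in\Delta_K$ by $\pi(v)_i\propto e^{v_i/b}$. The learner plays $\pi(\widehat G_t)$.

Hedge with learning rate $\eta$ has regret at most $L/\eta+\eta T/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). So the ideal actions $\pi(G_t)$ have regret at most $bL+m/8$. We compare the two sequences of actions within one block.

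Put $\xi_t=\widehat G_t-G_t$. For each expert $i$, the vector $(\xi_{t,i})_t$ over the block equals $E$ times that expert's gain vector on the block. Hence

$$
\sum_{t\in\text{block}}|\xi_{t,i}|\le\sqrt b\,\|E\|\sqrt b=O(b^{3/2}).
$$

Let $G^0$ be the cumulative gain at the start of the block. Both $G_t-G^0$ and $\widehat G_t-G^0$ lie in $[0,2b]^K$. So for $\tau\in[0,1]$, the distribution $z^\tau=\pi(G_t+\tau\xi_t)$ satisfies $z^\tau_i\le e^2\pi(G^0)_i$. It follows that

$$
\Big|\frac{d}{d\tau}\langle z^\tau,g_t\rangle\Big|
=\frac1b\Big|\sum_iz^\tau_i\,\xi_{t,i}\big(g_{t,i}-\langle z^\tau,g_t\rangle\big)\Big|
\le\frac{e^2}b\sum_i\pi(G^0)_i\,|\xi_{t,i}|.
$$

Integrating over $\tau$ and summing over the block, the learner loses $O(\sqrt b)$ per block relative to the ideal actions. Its regret is therefore at most $bL+O(m\sqrt b)=O(bL)$. ∎

## Appendix B. A lemma from information theory

**Lemma 5.** *Let $0<\varepsilon\le1/2$, $p\in[\varepsilon,1-\varepsilon]^T$ and $q\in(0,1)^T$. For every $A\subseteq[T]$,*

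$$
\mathbb E_Q\big[\Lambda_A^{\varepsilon^2}\big]\le\exp\Big(\varepsilon^2e^\varepsilon\sum_{t\in A}\mathrm{kl}(q_t\|p_t)\Big).
$$

*Proof.* By independence, it suffices to treat $A=\{t\}$. Write $s=\varepsilon^2$ and $\Lambda=\Lambda_{\{t\}}$, so that $0<\Lambda\le1/\varepsilon$. The functions

$$
f(z)=z^{1+s}-1-(1+s)(z-1),\qquad F(z)=z\ln z-z+1
$$

vanish at $z=1$, as do their first derivatives. On $(0,1/\varepsilon]$ we have $F''>0$ and

$$
\frac{f''(z)}{F''(z)}=s(1+s)z^s\le s\exp\big(\varepsilon^2(1+\ln(1/\varepsilon))\big)\le se^\varepsilon.
$$

Thus $f\le se^\varepsilon F$ on this interval. Under $P=\mathrm{Bern}(p_t)$ we have $\mathbb E_P\Lambda=1$ and $\mathbb E_PF(\Lambda)=\mathrm{kl}(q_t\|p_t)$. Therefore

$$
\mathbb E_Q\Lambda^s=\mathbb E_P\Lambda^{1+s}=1+\mathbb E_Pf(\Lambda)\le\exp\big(se^\varepsilon\,\mathrm{kl}(q_t\|p_t)\big).\qquad∎
$$
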